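# Exploiting Stealthiness in Coordination Control Can Require Doubly Exponential, Triply Exponential or Uncomputable Supervisors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Komenda and Lin proposed to improve coordination control under cyber attacks by using the knowledge that the attacker is stealthy. This paper determines the cost of that improvement for two modules with at most $n$ states each. Attacks are finite-state, depend on local observations, agree on coordinator events, and keep private and coordinator events apart. They are stealthy if they produce only observations that the plant could produce. The local supervisors must achieve the specification exactly under every stealthy attack. For fixed attack languages, the worst-case number of supervisor states is $2^{2^{\Theta(n^2)}}$ if all events are observable, and $2^{2^{2^{\Theta(n)}}}$ if only the coordinator events are required to be observable. The corresponding existence problems are EXPTIME-complete and 2-EXPTIME-complete. With one unobservable coordinator event, existence is undecidable, and supervisors may exist although no computable ones do. An example shows that removing non-stealthy strings from the attack languages can miss a solution.

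## 1 Introduction

Coordination control of discrete event systems (DES) replaces a monolithic supervisor by local supervisors that share some coordinator events [4]. Wang, Komenda and Lin [1] extended this approach to cyber attacks. They use the ALTER model [2], in which an attackable event may be replaced by any string of an attack language. Their supervisors are based on local state estimates and have at most exponentially many states.

Sections 1 and 6.1 of [1] also propose a way to do better. If the attacker is known to be stealthy, the strings that would expose it can be removed from the attack languages. An example is given in which a supervisor then becomes easier to obtain. The suggestion reappears in [3], where the synthesis of the attack languages is set aside as a separate problem. We ask how far this improvement can be taken, by removing strings or by any other method.

Stealthy attacks have mostly been studied for a single attacker [5–8]. The closest construction is that of Zhang, Seatzu, Li and Giua [5]. It represents all stealthy attacks by pairs of observer states and has singly exponential size. Su [8] proved that resilient supervisor existence is decidable for a single attacker whose stealthiness is measured against the closed loop. Distributed covert attackers are synthesized heuristically in [9]. To our knowledge, the cost of exploiting stealthiness in coordination control has not been determined.

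We formalize the proposal of [1] in Section 2 and obtain the following classification for two modules with at most $n$ states. The upper bounds on size hold for all fixed attack languages, and the lower bounds hold for one fixed choice.

| Setting | Existence of supervisors | Worst-case supervisor size |
|---|---|---|
| Stealthiness is not used | polynomial time | $2^{O(n)}$ |
| All events are observable | EXPTIME-complete | $2^{2^{\Theta(n^2)}}$ |
| All coordinator events are observable | 2-EXPTIME-complete | $2^{2^{2^{\Theta(n)}}}$ |
| One coordinator event is unobservable | undecidable ($\Pi^0_1$-complete) | possibly no computable supervisor |

The lower bounds use only replacements of single events, one controllable event and no actuator attack. They hold under conditional decomposability and the observer property, the two conditions on which the efficiency of coordination control rests in [1].

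The two finite size bounds have further features. Exactly one attack is stealthy, so they do not depend on how several stealthy attacks are combined. The controlled module, its specification and the coordinator language are all fixed, and only the neighboring module grows. A monolithic supervisor of constant size achieves the same specification.

The cause is the consistency assumption of [1]. Both modules must agree on how a coordinator event is attacked, so this choice cannot depend on private events. The attacker must therefore stay hidden against all private behaviors at once, and the supervisor must estimate what the attacker knows. We use this to force the attacker to run a stream cipher whose key is disclosed only at the end.

Several tools are borrowed. The upper bound uses a knowledge-set construction in the style of Reif [11]. The finite lower bounds use alternation and a list-membership argument as in [12], and the binary counter of [13]. That agreement between two observers leads to undecidability is due to Berwanger and van den Bogaard [10], and uncomputable strategies in distributed games appear in [17]. We combine the agreement idea with Conway's arithmetic encoding [14] and with time stamps similar to those in [15].

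Section 2 states the problem and an existence condition. Section 3 gives a design procedure for observable coordinator events, and Section 4 proves the matching lower bounds. Section 5 treats an unobservable coordinator event. Section 6 gives the example on removing strings.

## 2 Coordination Control under Stealthy Attacks

### 2.1 Discrete event systems and coordination control

Let $G=G_1\|G_2$, where $G_i=(Q_i,\Sigma_i,\delta_i,q_{i,o})$ is a deterministic automaton with at most $n$ states. The events in $\Sigma_k=\Sigma_1\cap\Sigma_2$ are *coordinator events*, and the others are *private*. The sets of observable, uncontrollable and actuator-attackable events are $\Sigma_o$, $\Sigma_{uc}$ and $\Sigma_c^a$. The projections to $\Sigma_o$, $\Sigma_i$ and $\Sigma_k$ are $P$, $P_i$ and $P_k$. We write $L_i=P(L(G_i))$.

As in [1], the local plants already include the coordinator, so
$$P_k(L(G_1))=P_k(L(G_2)).$$
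The closed specification $K$ is conditionally decomposable, that is, $K=K_1\|K_2$ with $K_i=P_i(K)$. Each $K_i$ is generated by a sub-automaton $H_i$ of $G_i$. It is *CA-controllable* if $K_i(\Sigma_{uc}\cup\Sigma_c^a)\cap L(G_i)\subseteq K_i$.

The projection $P_k$ is an *observer* for a closed language $L$ [18] if, whenever $s\in L$ and $P_k(s)t\in P_k(L)$, there is $s'$ with $ss'\in L$ and $P_k(s')=t$. Our upper bounds do not need this property.

### 2.2 Stealthy attacks

The observable events fall into three *classes*: coordinator events, private events of module 1, and private events of module 2. Each $\sigma\in\Sigma_o$ has a nonempty regular attack language $A_\sigma$, whose strings use only events of the class of $\sigma$. If $\sigma$ is not attackable, then $A_\sigma=\{\sigma\}$. Let $\|A\|$ be the total number of states of the automata marking these languages.

**Definition 1.** An *attack* $B=(B_1,B_2)$ assigns a nonempty regular language $B_i(u\sigma)\subseteq A_\sigma$ to each $u\sigma\in L_i$ with last event $\sigma$, subject to two conditions.

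1. *Finite memory:* $B_i(u\sigma)$ is determined by the state that some finite automaton reaches on $u\sigma$.
2. *Consistency:* $B_1(PP_1(s)\sigma)=B_2(PP_2(s)\sigma)$ whenever $s\sigma\in L(G)$ and $\sigma\in\Sigma_k\cap\Sigma_o$.

The attack is *deterministic* if all these languages are singletons.

Such an attack is a dynamic ALTER model in which attacks on local events depend on local observations, as required by Assumption 1 of [1]. If $s\in L(G_i)$ and $P(s)=\sigma_1\cdots\sigma_p$, the possible *reports* of $s$ are
$$\Phi_i^B(s)=B_i(\sigma_1)B_i(\sigma_1\sigma_2)\cdots B_i(\sigma_1\cdots\sigma_p).$$

**Definition 2.** An attack $B$ is *stealthy for module $i$* if $\Phi_i^B(L(G_i))\subseteq L_i$. It is *stealthy* if this holds for $i=1,2$.

One may instead require that all global reports lie in $P(L(G))$. The two notions agree if $\Sigma_k\subseteq\Sigma_o$, because then $P(L(G))=L_1\|L_2$. They also agree in the construction of Section 5.

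A local supervisor $\mathcal S_i$ maps reports to sets of enabled events. Its large language $L_a^B(\mathcal S_i/G_i)$ contains $\varepsilon$. It contains $s\sigma$ exactly when it contains $s$, $s\sigma\in L(G_i)$, and
$$\sigma\in\Sigma_{uc}\cup\Sigma_c^a\quad\text{or}\quad(\exists w\in\Phi_i^B(s))\ \sigma\in\mathcal S_i(w).$$
By Theorem 2 of [1], the global large language is the synchronous product of the two local ones. A supervisor is *finite-state* if $\mathcal S_i(w)$ is determined by the state that a deterministic finite automaton reaches on $w$.

**Definition 3.** Supervisors $\mathcal S_1,\mathcal S_2$ are *resilient* if $L_a^B(\mathcal S_i/G_i)=K_i$ for $i=1,2$ and for every stealthy attack $B$.

This is the control goal of Theorem 3 in [1], for supervisors that know only that the attack is stealthy. If no stealthy attack exists, the requirement is vacuous.

### 2.3 Existence condition

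Let $\Phi_i^{st}(s)$ be the union of $\Phi_i^B(s)$ over all stealthy $B$. For $\sigma\in\Sigma_i$, let
$$K_{i,\sigma}^+=\{s:s\sigma\in K_i\},\qquad K_{i,\sigma}^-=\{s\in K_i:s\sigma\in L(G_i)\setminus K_i\}.$$

**Lemma 1.** If $w\in\Phi_i^{st}(s)$, then $\Phi_i^{B'}(s)=\{w\}$ for some deterministic stealthy attack $B'$.

*Proof:* Let $P(s)=\sigma_1\cdots\sigma_p$ and $w=v_1\cdots v_p$, where $v_l\in B_i(\sigma_1\cdots\sigma_l)$ and $B$ is stealthy. Label each event of an observed string by its class and the number of earlier events of that class. The events $\sigma_1,\dots,\sigma_p$ receive distinct labels.

Let $B'_j(u\sigma)=\{v_l\}$ if $\sigma$ has the label of $\sigma_l$ and $v_l\in B_j(u\sigma)$. Otherwise, select the first string of $B_j(u\sigma)$ in a fixed ordering. Counting up to $p$ suffices, so $B'$ has finite memory. An observable coordinator event has the same label in both modules, so $B'$ is consistent. Every report of $B'$ is a report of $B$, so $B'$ is stealthy. ∎

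**Theorem 1.** Suppose that a stealthy attack exists. Resilient supervisors exist if and only if, for $i=1,2$, $K_i$ is CA-controllable and
$$\Phi_i^{st}(K_{i,\sigma}^+)\cap\Phi_i^{st}(K_{i,\sigma}^-)=\emptyset\quad\text{for all }\sigma\in\Sigma_i.\tag{1}$$
In that case, the following supervisors are resilient:
$$\mathcal S_i(w)=\{\sigma\in\Sigma_i:w\notin\Phi_i^{st}(K_{i,\sigma}^-)\}.\tag{2}$$
Moreover, if $\sigma\notin\Sigma_{uc}\cup\Sigma_c^a$, every resilient $\mathcal S_i$ enables $\sigma$ on the first set in (1) and disables it on the second.

*Proof:* (ONLY IF) If $\sigma\in\Sigma_{uc}\cup\Sigma_c^a$, the definition of the large language gives $K_{i,\sigma}^-=\emptyset$. This proves CA-controllability, and (1) for such events. For any other $\sigma$, let $s\in K_i$, $s\sigma\in L(G_i)$ and $w\in\Phi_i^{st}(s)$. Under the attack of Lemma 1, $s\sigma$ is in the large language if and only if $\sigma\in\mathcal S_i(w)$. This proves the last assertion, and hence (1).

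(IF) Use (2) and fix a stealthy $B$. Let $s\in K_i$ and $s\sigma\in L(G_i)$. If $s\sigma\in K_i$, then by (1) every report of $s$ enables $\sigma$. Otherwise every report of $s$ disables $\sigma$, and $\sigma\notin\Sigma_{uc}\cup\Sigma_c^a$ by CA-controllability. Induction on the length of strings gives $L_a^B(\mathcal S_i/G_i)=K_i$. ∎

Condition (1) is the CA-D-observability of [3], with $\Phi_i^{st}$ as the observation map. The same proofs apply if all attacks are admitted, stealthy or not. The sets in (1) are then marked by the extended automata of [1], which have $O(n\|A\|)$ states. This gives the first row of the table. The difficulty therefore lies in $\Phi_i^{st}$.

## 3 Design of Supervisors with Observable Coordinator Events

Assume $\Sigma_k\subseteq\Sigma_o$ in this section and the next.

Consistency then makes the attack on a coordinator event depend only on the coordinator history. Indeed, let $u\sigma,u'\sigma\in L_i$ with $\sigma\in\Sigma_k$ and $P_k(u)=P_k(u')=t$. The other module has a string $s\sigma$ with $P_k(s)=t$. This string can be interleaved with a string observed as $u\sigma$, and also with one observed as $u'\sigma$. Hence $B_i(u\sigma)=B_i(u'\sigma)$. We denote this value, which is common to both modules, by $B_k(t\sigma)$.

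*Step 1.* Construct the deterministic observer automaton of $G_i$, which generates $L_i$. Denote its state set by $X_i$, its transition function by $\xi_i$ and its initial state by $x_{i,o}$. Let $N=\max_i|X_i|$. A pair $(x,y)\in X_i\times X_i$ will record the states reached by the true observation and by its report.

*Step 2.* Call $Z_i\subseteq X_i\times X_i$ *stable* if the following holds. For every $(x,y)\in Z_i$ and every private observable $\sigma$ defined at $x$, some $v\in A_\sigma$ satisfies $(\xi_i(x,\sigma),\xi_i(y,v))\in Z_i$. A *position* is a pair $Z=(Z_1,Z_2)$ of stable sets. It is *initial* if $(x_{i,o},x_{i,o})\in Z_i$ for both $i$.

For $\sigma\in\Sigma_k$ and $v\in A_\sigma$, there is a *move* $Z\xrightarrow{\sigma/v}Z'$ if, for both $i$ and all $(x,y)\in Z_i$ with $\sigma$ defined at $x$, the pair $(\xi_i(x,\sigma),\xi_i(y,v))$ is defined and belongs to $Z_i'$.

By repeated deletion, compute the largest set $W$ of positions such that every $Z\in W$ has, for every $\sigma\in\Sigma_k$, a $\sigma$-move into $W$.

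*Step 3.* Construct a transducer $M_i$ whose states are the triples $(Z,x,y)$ with $Z\in W$ and $(x,y)\in Z_i$. Its initial states are the triples $(Z,x_{i,o},x_{i,o})$ with $Z$ initial. For $v\in A_\sigma$, it has the transition
$$(Z,x,y)\xrightarrow{\sigma/v}(Z',\xi_i(x,\sigma),\xi_i(y,v))$$
if the target is a state and one of the following holds: $\sigma$ is private and $Z'=Z$, or $\sigma\in\Sigma_k$ and $Z\xrightarrow{\sigma/v}Z'$.

**Proposition 1.** For $s\in L(G_i)$, we have $w\in\Phi_i^{st}(s)$ if and only if $M_i$ has a path from an initial state with input $P(s)$ and output $w$. In particular, a stealthy attack exists if and only if $W$ contains an initial position.

*Proof:* (ONLY IF) By Lemma 1, we may take a deterministic stealthy attack $B$. Let $f_j(u)$ be its report of $u\in L_j$. For $t\in P_k(L(G))$, define
$$Z_j(t)=\{(\xi_j(x_{j,o},u),\xi_j(x_{j,o},f_j(u))):u\in L_j,\ P_k(u)=t\}.$$
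These pairs are defined by stealthiness, and the sets are stable.

If $t\sigma\in P_k(L(G))$ and $B_k(t\sigma)=\{v\}$, then $Z(t)\xrightarrow{\sigma/v}Z(t\sigma)$. If $t\sigma\notin P_k(L(G))$, then $\sigma$ is defined at no first component of these pairs, so $Z(t)$ has a $\sigma$-move to itself. Hence every $Z(t)$ belongs to $W$. The prefixes of $P(s)$ and their reports give the required path.

(IF) Take a path with input $u=P(s)$. We define $Z(t)\in W$ and $B_k(t\sigma)$ by induction on $t$, starting from the first position of the path. If $t\sigma$ is a prefix of $P_k(u)$, use the corresponding move of the path. Otherwise use a fixed $\sigma$-move from $Z(t)$ into $W$.

Now let $\sigma$ be a private event of module $j$ that follows $u'$. If $j=i$ and $u'\sigma$ is a prefix of $u$, use the replacement on the path. Otherwise use a fixed replacement, provided by stability, that keeps the current pair in $Z_j(P_k(u'))$.

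By induction, the pair reached after any $u'\in L_j$ is defined and belongs to $Z_j(P_k(u'))$. Hence the attack is stealthy. It is consistent by construction, and it reports $u$ as $w$. It needs to remember only the position, the current pair, and how much of $u$ and of $P_k(u)$ has been matched. ∎

*Step 4.* Synchronize the input of $M_i$ with $H_i$, treating unobservable transitions of $H_i$ as $\varepsilon$-transitions. Expand each output $v\in A_\sigma$ into single events by running the automaton for $A_\sigma$, while recording the partial maps $y\mapsto\xi_j(y,v)$ for both $j$ (only for $j=i$ if $\sigma$ is private). The transitions of $M_i$ depend on $v$ only through these maps.

The result is a nondeterministic automaton that reads reports. Mark its states between two expansions whose $H_i$-component has a legal, respectively an illegal, $\sigma$-transition. By Proposition 1, the marked languages are the two sets in (1). Test their intersection for emptiness, and determinize the automaton to implement (2).

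**Theorem 2.** Let $\Sigma_k\subseteq\Sigma_o$. The existence of resilient supervisors is decidable in time polynomial in $2^{N^2}$ and the size of the instance. If they exist, they can be chosen with at most $2^{\,n\|A\|2^{O(N^2)}}$ states. For fixed attack languages, this is $2^{2^{O(n^2)}}$ if all events are observable, and $2^{2^{2^{O(n)}}}$ otherwise.

*Proof:* There are at most $2^{2N^2}$ positions and at most $(N+1)^{2N}$ pairs of partial maps. The pairs realized by strings of $A_\sigma$ are found by reachability. Hence the automaton of Step 4 has $n\|A\|2^{O(N^2)}$ states, and $W$ and the tests of Theorem 1 are computed within the stated time. Determinization gives the size bound. Finally, $N\le n$ if all events are observable, and $N\le 2^n$ always. ∎

## 4 Lower Bounds with Observable Coordinator Events

We treat two cases together.

*Case 1:* $m=n^2$, and all events are observable.

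*Case 2:* $m=2^n$, and exactly one event, private to module 1, is unobservable.

In this section the automata have $O(n)$ states, rather than at most $n$.

### 4.1 Forcing the behavior of a stealthy attacker

Let $T$ and $Y$ be disjoint nonempty alphabets of true and reported events. A *rule* consists of a complete deterministic automaton $C$ over $T\times Y$ and sets $R(c,t,\beta)\subseteq Y$. Here $c$ is a state of $C$, $t\in T$, and $\beta\in(T\times Y)\cup\{\bot\}$.

A sequence of pairs $\beta_j=(t_j,y_j)$, $j=1,\dots,p$, *obeys the rule* if
$$y_j\in R(c_{j-1},t_j,\beta_{j-m})\quad\text{for all }j,\tag{3}$$
where $c_j$ is the state of $C$ after $\beta_1\cdots\beta_j$, and $\beta_j=\bot$ for $j\le0$. Thus a rule may refer to what happened $m$ steps earlier.

Put
$$\Sigma_k=\{\alpha,\bar\alpha\}\cup T\cup Y,\qquad \Lambda=\overline{\alpha T^*\cup\bar\alpha Y^*},\qquad A_\alpha=\{\bar\alpha\},\qquad A_t=Y\ \ (t\in T).$$
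No other event of module 1 is attackable.

**Lemma 2.** In both cases one can construct, in time polynomial in $n$ and the size of the rule, an automaton $G_1$ with the following properties.

1. $P_k(L(G_1))=\Lambda$, and $P_k$ is an observer for $L(G_1)$.
2. For a fixed rule, $G_1$ has $O(n)$ states and its alphabet does not depend on $n$.
3. An attack is stealthy for module 1 if and only if, for all $t_1\cdots t_p\in T^*$ and all choices $y_j\in B_k(\alpha t_1\cdots t_j)$, the pairs $(t_j,y_j)$ obey the rule.

*Proof:* We first build a device that measures $m$ steps, and then the two branches of $G_1$.

*Measuring $m$ steps.* We define languages $U,V\subseteq\{0,1,\bullet\}^*$ such that $U\cap V$ consists of a single string, which has exactly $m$ symbols $\bullet$.

In Case 1, let $U=\overline{(\bullet^n0)^*}$. Let $V$ consist of the strings that contain exactly $n$ zeros and end in $0$. Then $U\cap V=\{(\bullet^n0)^n\}$. The complement of $V$ is marked by a complete deterministic automaton $F$ with $O(n)$ states.

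In Case 2, let $U=\{0,1,\bullet\}^*$ and
$$V=\{\mathrm{bin}(0)\bullet\mathrm{bin}(1)\bullet\cdots\mathrm{bin}(2^n-1)\bullet\},$$
where each block has $n$ bits, least significant first. A string lies outside $V$ exactly when one of the following holds:

- It is not in $0^n\bullet(\{0,1\}^n\bullet)^*$.
- Its last block is not $1^n$, or an earlier block is $1^n$.
- The symbol $n+1$ places after some bit $d$ differs from $d\oplus\gamma$, where $\gamma=1$ if and only if all bits before $d$ in its block are $1$.

A complete deterministic automaton with $O(n)$ states checks the first two conditions and remembers $d\oplus\gamma$ for the last bit read. For the third, a transition labeled by an unobservable event $\upsilon$ enters a chain that skips $n$ symbols and compares the next one. The chain ends in a marked or an unmarked sink. The resulting automaton $F$ has $O(n)$ states and never blocks $0$, $1$ or $\bullet$. With $\upsilon$ erased, it marks the complement of $V$.

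*The real branch.* The private observable events are $0$, $1$, a mark $\mu$, an idle event $\iota$, a probe $\chi$, and an announcement $\hat t$ for each $t\in T$. Let $\hat T$ be the set of announcements. A *round* is a string in $\hat T^*\hat t\,t$ for some $t\in T$. The real branch generates the prefixes of the strings
$$\alpha\,s_1\,\mu\,s_2\,\chi\,s_3.$$
Here $s_1$ and $s_3$ are sequences of rounds. The string $s_2$ is obtained from a string of $U$ by replacing each $\bullet$ by a round or by $\iota$. The event $\iota$ is allowed only before the first round of the whole string.

This branch needs to remember the phase, the pending announcement, whether a round has occurred, and a state of the automaton for $U$. It has $O(n)$ states for fixed $T$. From each of its states, any $t\in T$ can be reached through private events, because announcements can be revised.

*The decoy branch.* After $\bar\alpha$, a monitor allows every string over $Y\cup\hat T\cup\{0,1,\mu,\iota\}$. It pairs each $y\in Y$ with the most recently announced $t$ (a default if there is none) and runs $C$ on these pairs. At the first $\mu$, it stores the latest pair as $\beta$, with $\beta=\bot$ if there is none. From then on it does two things:

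- It keeps a flag, initially down. On reading a pair $(t,y)$ in state $c$ of $C$, it sets the flag up if $y\notin R(c,t,\beta)$, and down otherwise.
- It runs $F$, reading each event of $Y\cup\{\iota\}$ as $\bullet$ and skipping announcements and marks.

The probe $\chi$ is enabled when the flag is down or $F$ is in a marked state. It leads to a state with self-loops for $Y\cup\hat T$. Thus the probe cannot be observed exactly when the flag is up and the string read by $F$ belongs to $V$.

The monitor has $O(n)$ states for a fixed rule, and every event of $Y$ is enabled at each of them. Properties 1 and 2 follow, as does the time bound.

*Stealthiness.* Strings of the decoy branch are not attacked. A string of the real branch is reported by changing $\alpha$ to $\bar\alpha$ and each $t_j$ to some $y_j\in B_k(\alpha t_1\cdots t_j)$. The announcements let the monitor recover the pairs $\beta_j=(t_j,y_j)$. The report can leave $L_1$ only at the probe.

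Suppose that it does. The string read by $F$ is then in $U\cap V$, and the flag is up. Let round $p$ be the last round before the probe.

- If $s_2$ contains no $\iota$, it contains exactly $m$ rounds, so $\beta=\beta_{p-m}$.
- If $s_2$ contains $\iota$, no round precedes $\mu$ and $p<m$, so $\beta=\bot=\beta_{p-m}$.

In both situations, (3) fails at $j=p$.

Conversely, suppose that (3) fails at $j=p$ for some choice of reports. Execute $t_1\cdots t_p$ in the real branch, building $s_2$ from the string in $U\cap V$. If $p\ge m$, place $\mu$ after round $p-m$. If $p<m$, place $\mu$ at the start and replace the first $m-p$ symbols $\bullet$ by $\iota$. Then execute the probe. The same choice of reports is available, since $B_k$ does not depend on private events. The resulting report is outside $L_1$. ∎

We complete the system as follows. Given disjoint regular languages $E_0,E_1\subseteq T^*$, let
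$$L(G_2)=\overline{\alpha T^*\cup\alpha(E_0\cup E_1)\kappa T^*\cup\bar\alpha(Y\cup\{\bar\kappa\})^*},\qquad K_2=L(G_2)\setminus\alpha E_1\kappa T^*.\tag{4}$$
The events $\kappa$ and $\bar\kappa$ are private and observable. Let $\kappa$ be the only controllable event, with $A_\kappa=\{\bar\kappa\}$ and $\Sigma_c^a=\emptyset$. Put $K_1=L(G_1)$ and $K=K_1\|K_2$.

All four languages $L(G_i)$ and $K_i$ project onto $\Lambda$, and $P_k$ is an observer for each. Hence $P_i(K)=K_i$, and $K$ is conditionally decomposable. Every attack is stealthy for module 2, and both $K_i$ are CA-controllable. The only nontrivial instance of (1) concerns
$$K_{2,\kappa}^+=\alpha E_0,\qquad K_{2,\kappa}^-=\alpha E_1.$$

Only $\mathcal S_2$ can disable anything. Therefore the local equalities in Definition 3 are here equivalent to the requirement that the global large language equal $K$.

### 4.2 Size of the supervisors

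**Theorem 3.** There are fixed automata $G_2,H_2$ and fixed attack languages, consisting of single events, with the following property. For every $n\ge2$, in each of Cases 1 and 2, there is an automaton $G_1$ with $O(n)$ states such that:

1. $K$ is conditionally decomposable, and $P_k$ is an observer for $L(G_i)$ and $K_i$;
2. there is exactly one stealthy attack, and resilient supervisors exist;
3. every finite-state resilient $\mathcal S_2$ has at least $2^{2^{m-1}}$ states.

*Proof:* We use six *types*: $\mathsf{key}$, $\mathsf{open}$, $\mathsf{end}$, and the three *list types* $\mathsf{bit}_0$, $\mathsf{bit}_1$, $\mathsf{sep}$. The events of $T$ are $(\tau,r)$ and those of $Y$ are $[\tau,z]$, where $\tau$ is a type and $r,z\in\{0,1\}$. If the true and reported bits of round $j$ are $r_j$ and $z_j$, its *mask* is $e_j=r_j\oplus z_j$. Put $e_j=0$ for $j\le0$.

The automaton $C$ stores two bits, $\varphi=1$ and $\pi=0$ initially. A round $j$ of type $\mathsf{bit}_d$ sets $\varphi$ to $0$ if $e_j\ne d$. A round of type $\mathsf{sep}$ sets $\pi$ to $\pi\vee\varphi$ and resets $\varphi$ to $1$. Other rounds change nothing. Thus $\pi$ records whether some block of the list has matched its masks.

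The rule allows exactly one report of $(\tau,r_j)$, namely $[\tau,z_j]$ with
$$z_j=\begin{cases}
0&\text{if }\tau=\mathsf{key},\\
r_j\oplus e_{j-m}&\text{if }\tau\text{ is a list type},\\
e_{j-m}&\text{if }\tau=\mathsf{open},\\
r_j\oplus\pi&\text{if }\tau=\mathsf{end}\text{ and round }j-m\text{ has type }\mathsf{open},\\
r_j&\text{if }\tau=\mathsf{end}\text{ otherwise}.
\end{cases}$$
Let $E_r$ consist of the strings that end in $(\mathsf{end},r)$ and whose sequence of types lies in
$$\mathsf{key}^*\{\mathsf{bit}_0,\mathsf{bit}_1,\mathsf{sep}\}^*\mathsf{open}^*\mathsf{end}.$$
Neither the rule nor the languages $E_r$ depend on $n$. Apply Lemma 2 and (4), which give assertion 1.

*Uniqueness.* The rule determines each report from the previous pairs. By Lemma 2, at most one attack is stealthy. The attack that follows the rule has finite memory, since it needs only the state of $C$ and the last $m$ pairs. Hence it is the unique stealthy attack.

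*Existence.* By Theorem 1, it suffices to show that the report of a string in $E_0\cup E_1$ determines its last bit $r_p$. The report shows all types. If round $p-m$ does not exist or is not of type $\mathsf{open}$, then $r_p=z_p$.

Otherwise, let $q$ rounds precede the first $\mathsf{open}$ round. Rounds $q+1,\dots,q+m$ are all of type $\mathsf{open}$, and they disclose $e_{q-m+1},\dots,e_q$. Let round $j$ have a list type. Then so do the rounds $j+m,j+2m,\dots$ up to $q$, and the rule gives $e_j=e_{j+m}=e_{j+2m}=\cdots$. Hence $e_j$ is one of the disclosed masks. The report therefore determines $\pi$, and $r_p=z_p\oplus\pi$.

*Lower bound.* For $\mathcal L\subseteq\{0,1\}^{m-1}$, taken in any fixed order, let
$$w_{\mathcal L}=\bar\alpha\,[\mathsf{key},0]^m\prod_{d\in\mathcal L}\Big([\mathsf{bit}_{d_1},0]\cdots[\mathsf{bit}_{d_{m-1}},0]\,[\mathsf{sep},0]\Big).$$
For $x\in\{0,1\}^{m-1}$, put $x_m=0$ and
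$$w'_x=[\mathsf{open},x_1]\cdots[\mathsf{open},x_m]\,[\mathsf{end},0].$$

Consider a true string with the same types as $w_{\mathcal L}w'_x$. Give the key block and each list block the bits $x_1,\dots,x_m$, and give the $\mathsf{open}$ rounds the bit $0$. By induction, each key or list block has masks $x_1,\dots,x_m$ and reported bits $0$. The $\mathsf{open}$ rounds then disclose $x_1,\dots,x_m$, and $\pi=1$ if and only if $x\in\mathcal L$.

Choose $\pi$ as the last true bit. The string is then in $\alpha E_\pi$, and its report is $w_{\mathcal L}w'_x$. By Theorem 1,
$$\kappa\in\mathcal S_2(w_{\mathcal L}w'_x)\iff x\notin\mathcal L.$$
Hence the $2^{2^{m-1}}$ strings $w_{\mathcal L}$ lead to distinct states of $\mathcal S_2$. ∎

Theorems 2 and 3 give the two finite size bounds in the table. Three features of the construction are worth noting.

First, the unique stealthy attack is itself a dynamic ALTER model. Removing the non-stealthy strings, as proposed in [1], is therefore exact here. The lower bound applies to that method and to every other.

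Second, a monolithic supervisor sees the announcements. It can recover the true string and simulate the fixed automaton $H_2$. It thus achieves $K$ with a constant number of states, even against non-stealthy attacks.

Third, all reports lie in the decoy branch, where nothing can be disabled, and no supervisor can restrict module 1. The same attack is therefore the only stealthy one if stealthiness is measured against the closed loop.

### 4.3 Complexity of the existence problem

**Theorem 4.** The existence of resilient supervisors is EXPTIME-complete for instances in which all events are observable. It is 2-EXPTIME-complete for instances in which all coordinator events are observable. Hardness holds under the observer property, and in the second case with only one unobservable event.

*Proof:* Membership follows from Theorem 2. For hardness, we use that alternating polynomial space equals EXPTIME and alternating exponential space equals 2-EXPTIME [12].

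Take an alternating machine and an input. Choose $n$, polynomial in the input length, so that the machine uses at most $m$ cells. We may assume that the finite control writes the input, that every computation halts, and that every nonhalting configuration has two moves, numbered $0$ and $1$.

We may also assume that the tape is a cycle of $m$ cells and that the head advances at every step. To simulate a left move, the machine writes a marker and carries the symbol it meant to write. It goes once around the tape, exchanging the carried symbol with each cell. Back at the marker, it treats the carried symbol as the scanned one. In this normal form, the symbol scanned at step $j$ is the one written at step $j-m$, or a blank if $j\le m$.

Let $T=\{t^0,t^1\}$. Let $Y$ consist of two symbols $\ast,\diamond$ and all pairs of a control state and a tape symbol. In the first round, the rule allows only $\ast$ for $t^0$, and allows $\ast$ and $\diamond$ for $t^1$. If the first pair is not $(t^1,\ast)$, all later reports are allowed.

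After $(t^1,\ast)$, round $j+1$ simulates step $j$. The automaton $C$ stores the control state. The delayed pair supplies the scanned symbol, which is a blank if that pair is $\bot$ or the first pair. The allowed reports are:

- in an existential state, the new state and written symbol of either move;
- in a universal state, those of move $d$, where $t^d$ is the true event;
- once an accepting state has been reached, all reports;
- in a rejecting state, none.

Apply Lemma 2 and (4) with $E_0=\{t^0\}$ and $E_1=\{t^1\}$. A stealthy attack exists, because the attacker can report the first $t^1$ as $\diamond$. Every stealthy attack reports $\alpha t^0$ as $\bar\alpha\ast$.

Some stealthy attack reports $\alpha t^1$ as $\bar\alpha\ast$ if and only if the existential player has a winning strategy. Such a strategy needs only finite memory, because the computation tree is finite. By Theorem 1, resilient supervisors exist if and only if the machine rejects. Both complexity classes are closed under complement. ∎

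## 5 Coordination Control with an Unobservable Coordinator Event

We now show that the assumption $\Sigma_k\subseteq\Sigma_o$ cannot be removed from Theorem 2.

Two-counter machines simulate Turing machines [16]. Apply this to the program that runs the $e$-th Turing machine on input $e$ and tests whether the output is zero. We obtain a two-counter machine with control states $0,\dots,h$, of which $0$ and $1$ are halting, with two standard properties [19]:

- No computable set separates the configurations from which it halts in state $0$ from those from which it halts in state $1$.
- The second of these sets is $\Sigma_1^0$-complete.

Choose distinct primes $p_0,\dots,p_h>7$ and put $D=210\,p_0\cdots p_h$. A natural number $x$ is *in state $\ell$* if $p_\ell$ is the only one of these primes that divides $x$.

For $x$ in a nonhalting state $\ell$, execute instruction $\ell$, regarding the first counter as zero if $2\nmid x$ and the second as zero if $3\nmid x$. Define
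$$g(x)=35\,\theta\,\frac{p_{\ell'}}{p_\ell}\,x,$$
where $\ell'$ is the next state and $\theta\in\{1,2,3,\tfrac12,\tfrac13\}$ performs the counter update. Elsewhere $g$ is undefined. Starting from the code $p_\ell2^{c_1}3^{c_2}$ of a configuration, $g$ simulates the machine and adds a factor $35$ at each step. We use three facts:

- The domain of $g$ and the ratio $g(x)/x$ depend only on $x\bmod D$. Hence, for $0\le r<D$ in the domain, $g(Dk+r)=D_rk+g(r)$ with a positive integer $D_r$.
- The number $5x$ is in the domain if and only if $x$ is, and then $g(5x)=5g(x)$.
- Each application of $g$ raises the exponents of $5$ and $7$ by exactly one.

Say that $x$ *halts in $j$* if its orbit under $g$ is finite and its last element is in state $j$. For $j=0,1$, let
$$F_j=\{x:5\mid x,\ 7\nmid x\}\cup\{x:g(x)\text{ is undefined and }x\text{ is not in state }j\}.$$
Membership in $F_j$ depends only on $x\bmod D$. A set $I\subseteq\mathbb N$ is *invariant* if $x\in I\Leftrightarrow g(x)\in I$ throughout the domain of $g$. It is *$j$-admissible* if it is invariant, ultimately periodic and disjoint from $F_j$.

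**Lemma 3.** A number $x$ coprime to $35$ belongs to some $j$-admissible set if and only if it halts in $j$.

*Proof:* (IF) Let $x'$ be the last element of the orbit, and let $I$ consist of all numbers whose orbit reaches $x'$. This set is invariant. Every number has at most $D$ preimages, and the number of steps needed to reach $x'$ is at most the exponent of $7$ in $x'$. Hence $I$ is finite.

The difference between the exponents of $5$ and $7$ is constant on $I$, and it is zero at $x$. The only element of $I$ outside the domain of $g$ is $x'$, which is in state $j$. Thus $I\cap F_j=\emptyset$.

(ONLY IF) Let $x\in I$, where $I$ is $j$-admissible with eventual period $d$. If the orbit of $x$ is finite, its last element is in $I$ and hence in state $j$.

Suppose that the orbit is infinite. Choose $\lambda\ge1$ such that $5^{i+\lambda}\equiv5^i\pmod d$ for all large $i$. The number $g^i(x)\in I$ is a positive multiple of $5^i$. Hence, for large $i$,
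$$g^i(5^\lambda x)=5^\lambda g^i(x)\equiv g^i(x)\pmod d,$$
and both numbers lie in the periodic part of $I$. By invariance, $5^\lambda x\in I$. But $5^\lambda x\in F_j$, a contradiction. ∎

**Theorem 5.** The existence of resilient supervisors is $\Pi_1^0$-complete. Moreover, there is an instance for which resilient supervisors exist, but no resilient $\mathcal S_2$ is computable. Both lower bounds hold with a single unobservable event, which is a coordinator event, and under the observer property.

*Proof:* Whether a given pair of deterministic finite-memory maps is consistent and stealthy can be decided by reachability in product automata. By Lemma 1, stealthy reports can therefore be enumerated. By Theorem 1, nonexistence of resilient supervisors is recursively enumerable. We turn to the lower bounds.

*The system.* Let $\Sigma_k=\{\upsilon,b,b_0,b_1\}$, where only $\upsilon$ is unobservable. Module 1 has private events $a$ and $\rho_r$ for $0\le r<D$. It generates the prefixes of the strings
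$$\rho_r(\upsilon^Da)^k\upsilon^r\beta\qquad\text{and}\qquad\rho_r(\upsilon^{D_r}a)^k\upsilon^{g(r)}\beta,\tag{5}$$
where $k\ge0$ and $\beta\in\{b,b_0,b_1\}$. The second form is present only if $g(r)$ is defined.

Module 2 has private events $d,c_0,c_1,\kappa,\bar\kappa$. For a finite set $J\subseteq\mathbb N$, it generates the prefixes of the strings $(\upsilon d)^xs$, where $x\ge0$ and $s$ is one of the following:

- $\beta\bar\kappa$ for $\beta\in\{b,b_0,b_1\}$, or $b_jc_j$ for $j=0,1$;
- $bc_j$, if $x\notin F_j$;
- $b_0\kappa$ or $b_1\kappa$, if $x$ is coprime to $35$;
- $b\kappa$, if $x\in J$.

Both languages are regular. Let $K_1=L(G_1)$, and obtain $K_2$ from $L(G_2)$ by removing the strings that end in $b_1\kappa$. All four languages project onto $\overline{\upsilon^*\{b,b_0,b_1\}}$, so the assumptions of Section 2.1 hold.

Only $\kappa$ is controllable, and $\Sigma_c^a=\emptyset$. The attackable events have
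$$A_{b_0}=\{b_0,b\},\qquad A_{b_1}=\{b_1,b\},\qquad A_\kappa=\{\bar\kappa\}.$$

*The stealthy attacks.* For a deterministic attack, let $I_j$ be the set of numbers $x$ for which $d^xb_j$ is reported as $d^xb$. Finite memory makes $I_j$ ultimately periodic.

By (5), the observation $\rho_ra^kb_j$ of module 1 is compatible with the observation $d^xb_j$ of module 2 exactly for $x=Dk+r$ and, when defined, $x=g(Dk+r)$. Consistency therefore makes $I_j$ invariant. Conversely, any two invariant, ultimately periodic sets $I_0,I_1$ define an attack: in module 1, the event $b_j$ after $\rho_ra^k$ is reported as $b$ exactly when $Dk+r\in I_j$.

Every such attack is stealthy for module 1. The event $c_j$ can follow $b_j$ and cannot be altered, so the attack is stealthy for module 2 if and only if $I_j\cap F_j=\emptyset$ for both $j$. In that case the replacements map $L(G)$ into itself, so the attack is also globally stealthy.

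Thus deterministic stealthy attacks correspond to pairs consisting of a $0$-admissible and a $1$-admissible set. The empty set is admissible, so such attacks exist.

*The supervisors.* Let $x$ range over the numbers coprime to $35$, and let $J$ consist of such numbers. Lemmas 1 and 3 give
$$\begin{aligned}
\Phi_2^{st}(K_{2,\kappa}^+)&=\{d^xb_0\}\cup\{d^xb:x\text{ halts in }0\text{ or }x\in J\},\\
\Phi_2^{st}(K_{2,\kappa}^-)&=\{d^xb_1\}\cup\{d^xb:x\text{ halts in }1\}.
\end{aligned}$$
All other conditions of Theorem 1 hold trivially.

Let $J=\{x_0\}$, where $x_0$ is the code of a configuration. Resilient supervisors exist if and only if $x_0$ does not halt in $1$. This proves $\Pi_1^0$-hardness.

Let $J=\emptyset$. The two sets are then disjoint, so resilient supervisors exist. Every resilient $\mathcal S_2$ enables $\kappa$ after $d^xb$ if $x$ halts in $0$, and disables it if $x$ halts in $1$. It separates two computably inseparable sets, so it is not computable.

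*The observer property.* This property already holds for $L(G_2)$ and $K_2$. To obtain it for module 1, allow a string of (5) to be interrupted at any point between $\rho_r$ and $\beta$. The interruption is a private observable event that names which of the two forms is being generated and the number of events $\upsilon$ since the last private event. Finitely many such events suffice. Module 1 then continues with any string of $(\upsilon a)^*\{b,b_0,b_1\}$, which gives the observer property.

The observation of an interrupted string determines its number $x$ of events $\upsilon$, as an affine function of the numbers of events $a$ before and after the interruption. On these strings, consistency only requires that $b_j$ be reported as $b$ exactly when $x\in I_j$. This needs finite memory and imposes no new condition on $I_j$. The preceding argument is therefore unchanged. ∎

## 6 An Illustrative Example

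The procedure of Section 3 does not work by reducing the attack languages. The following example shows that such a reduction can fail even with one fully observed module.

Let module 2 have no events. Let $G_1$ generate the prefixes of the strings
$$a\,b_r\,c_r,\qquad a\,b_r\,\kappa,\qquad \bar a_e\,\bar b_z\,c_{e\oplus z},\qquad \bar a_e\,\bar b_z\,\bar\kappa\qquad(e,r,z\in\{0,1\}).$$
Only $\kappa$ is controllable, and only $ab_1\kappa$ is illegal. There is no actuator attack, and the attackable events have
$$A_a=\{\bar a_0,\bar a_1\},\qquad A_{b_0}=A_{b_1}=\{\bar b_0,\bar b_1\},\qquad A_\kappa=\{\bar\kappa\}.$$

Suppose that $a$ is reported as $\bar a_e$. The unattackable event $c_r$ may follow $b_r$, so a stealthy attacker must report $b_r$ as $\bar b_{e\oplus r}$. Hence there are exactly two stealthy attacks, one for each value of $e$. The supervisor that disables $\kappa$ after $\bar a_e\bar b_z$ exactly when $e\ne z$ is resilient.

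On the other hand, after each true history, every string of the relevant attack language is used by one of the two attacks. No string can be removed without excluding a stealthy attack, whatever automaton implements the dynamic ALTER model. In the unreduced model, $ab_0$ and $ab_1$ have the same reports, so no supervisor has large language $K$. The information is lost because an ALTER model cannot make a replacement depend on the attacker's earlier choices.

## 7 Conclusion

For the attack model of Section 2 and exact achievement of the specification, we have determined the cost of using stealthiness in coordination control. With observable coordinator events, all the available information can be used, but local supervisors of doubly or triply exponential size are unavoidable. With one unobservable coordinator event, no general design algorithm exists. Conditional decomposability and the observer property prevent neither effect.

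Our upper bounds do not cover attacks that replace coordinator events by private ones, as in the vehicle example of [1]. Extending them to such attacks, and finding structural conditions under which stealthiness can be exploited by small supervisors, are left for future work.
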